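# Optimal Connectome Smoothing via Low-rank Risk Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank smoothing of a few brain graphs is far more accurate than their sample mean when the mean graph has low rank. Observed mean connectomes have full rank and many entries equal to zero or one, and for them smoothing can do harm. We construct one polynomial-time estimator that is locally minimax at every mean graph of the independent edge model. Its risk at $P$ is at most the minimax risk over a spectral neighborhood of $P$, with leading constant one and an exponentially small remainder. The radius of the neighborhood has the smallest possible order. The estimator attains the exact minimax constant for approximately low-rank means and comes with an honest confidence ball of asymptotically minimal radius. It also exploits an unknown, arbitrary set of structural ones and zeros. We show that an estimator can use such entries efficiently, while asymptotically never losing to the sample mean, if and only if at least four graphs are observed.

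## 1 Introduction

Connectome studies often estimate the mean $P$ of a population of graphs from a handful of subjects. With $M$ graphs on $N$ vertices, the sample mean $\bar A$ has only $M$ binary observations for each entry. Tang et al. [1] proposed replacing it by a low-rank approximation $\hat P$. Under a stochastic blockmodel, they showed that this reduces the mean squared error by a factor of order $N$.

Their human data behave differently. The mean graph has full rank, about 12.8% of its entries equal one, and the advantage of $\hat P$ has largely disappeared by $M=10$. They leave two questions open. Which estimator should be used when $P$ is not of low rank? Can structural ones and zeros be used so as to combine the strengths of $\bar A$ and $\hat P$?

We answer both questions for independent edges by determining how accurately a mean graph can be estimated. The main idea is to impose low rank on something other than $P$. Each vertex pair receives its own nonlinear rule for converting an edge count into an estimate. The rule carries a *certificate*, an observable quantity whose expectation bounds the risk of the rule whatever the edge probability is. We fit the certificates with a nuclear norm penalty. The dual of the population version of this fit is a prior, concentrated near $P$, under which no estimator does better.

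Earlier guarantees for network smoothing give rates of convergence [2, 3, 4] or oracle inequalities against low-rank matrices [5]. Exact constants are known within the class of eigenvalue shrinkers, under homogeneous noise [6, 7]. Le, Levin and Levina [8] combine edge counts with block structure in a parametric noise model. Our comparison is with all estimators and holds at every $P$.

For a single population of binomial probabilities, the problem is one of empirical Bayes [9]. Only $M$ moments of the prior are identifiable, and Skibinsky [10] studied minimax estimation given those moments. Li and Yang [11] quantify the resulting regret. Chen and Lei [12] give risk estimates and regret bounds for linear shrinkers with covariates. Related ideas occur in denoising with an uncertain channel [13] and in calibration from repeated labels [14]. In a network, one must also discover which pairs should share information.

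Our proofs build on several existing ideas. The duality is a form of generalized maximum entropy [15, 16], related to pseudoentropy [17]. The fitting criterion is a Fenchel–Young loss [18], up to a term that does not affect the fit. Random splitting of matrix entries is used in [19, 20], and the polynomial arguments come from classical moment theory [21].

## 2 Statistical Connectome Models

We observe iid simple undirected graphs $A^{(1)},\dots,A^{(M)}$ on $N\ge2$ labeled vertices. Let $E$ be the set of the $n=\binom N2$ vertex pairs. Arrays indexed by $E$ are identified with symmetric matrices with zero diagonal. The loss and risk of an estimator $T$ are
$$L(T,P)=\frac1n\sum_{e\in E}(T_e-P_e)^2,\qquad R(T,P)=\mathbb E\,L(T,P).$$
Estimators may be randomized. Limits are taken as $N\to\infty$ with $M$ fixed, and $C_M$ denotes a constant depending only on $M$.

### 2.1 Independent Edge Model

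Throughout, edges are independent given $P\in[0,1]^E$. The counts $K_e=M\bar A_e$ are then independent, with
$$\Pr[K_e=k]=f_k(P_e),\qquad f_k(p)=\binom Mk p^k(1-p)^{M-k}.$$
Write $f=(f_0,\dots,f_M)$. For a distribution $G$ on $[0,1]$, write $f(G)=\int f\,dG$.

### 2.2 Structural Ones and Zeros

**Definition 2.1.** A mean graph is *structural of rank $d$* if $P_e\in\{0,1,Q_e\}$ for every $e$, where $Q\in[0,1]^{N\times N}$ is symmetric of rank at most $d$.

The set on which $P$ differs from $Q$ is unknown. It may have any size or shape and may depend on $Q$, so $P$ can have full rank.

### 2.3 Exchangeable Mean Graphs

Let $(x,y)\mapsto G_{xy}$ be a symmetric measurable family of distributions on $[0,1]$. Draw iid uniform latent positions $\xi_i\in[0,1]$, and then draw $P_{ij}\sim G_{\xi_i\xi_j}$ independently. The same $P$ generates all $M$ graphs. This model includes blockmodels, random dot product graphs and graphons, and it allows full-rank variation around each of them.

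## 3 Estimators

### 3.1 Sample Mean $\bar A$ and Low-Rank Estimator $\hat P$

The sample mean has risk $V/M$, where $V=n^{-1}\sum_eP_e(1-P_e)$. The relative efficiency of $T$ is $\mathrm{RE}(T)=MR(T,P)/V$, so small values favor $T$.

The estimator $\hat P$ of [1] fills in the diagonal of $\bar A$, truncates the eigendecomposition at a selected rank, and clips the entries to $[0,1]$. Before clipping, its Frobenius norm is at most $2N$. If the selected rank is at most $d$, its loss before clipping is therefore at least
$$\tau_d(P)=\min\{L(T,P):T=T^\top,\ \operatorname{rank}T\le d,\ \|T\|_F\le2N\}.$$

### 3.2 Rules and Certificates

A *rule* $\phi\in[0,1]^{M+1}$ reports $\phi_k$ when the count is $k$. Its risk at $p$, and the Bayes risk of a prior $G$, are
$$\rho_\phi(p)=\sum_kf_k(p)(\phi_k-p)^2,\qquad B(G)=\min_\phi\int\rho_\phi\,dG.$$
The polynomial $\rho_\phi$ generally has degree $M+1$, so it has no unbiased estimate. We use an upper bound instead. For $u\in\mathbb R^{M+1}$, set
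$$h(u)=\min_\phi\max_{p\in[0,1]}\{\rho_\phi(p)-\langle u,f(p)\rangle\},$$
and fix a minimizing rule $\Phi(u)$. Define the certificate and its expectation by
$$\ell(u,k)=u_k+h(u),\qquad \bar\ell(u,p)=\langle u,f(p)\rangle+h(u).$$
By construction,
$$0\le\rho_{\Phi(u)}(p)\le\bar\ell(u,p)\qquad\text{for all }u\text{ and }p.\tag{1}$$

### 3.3 Certificate Estimator $\check P$

A *stack* $u=(u_e)_{e\in E}$ assigns a vector in $\mathbb R^{M+1}$ to each pair. Its slices $u_{\cdot0},\dots,u_{\cdot M}$ are matrices. With $\langle u,z\rangle=\sum_{e,k}u_{ek}z_{ek}$, define the dual pair of norms
$$\|z\|=\max_k\|z_{\cdot k}\|_{\rm op},\qquad \|u\|_*=\frac12\sum_k\min_{D\text{ diagonal}}\|u_{\cdot k}+D\|_{\rm nuc}.$$
Put $N'=N+\log(M+1)$ and $\lambda=16\sqrt{N'}$.

**Algorithm 1** (computing $\check P$ and its certificate $\hat R$).

1. Assign each pair to $E_1$ or $E_2$ by an independent fair coin.
2. For $j=1,2$, let $\hat u^{(j)}$ minimize $\sum_{e\in E_j}\ell(u_e,K_e)+\lambda\|u\|_*$ over $\|u\|_*\le n/(8\lambda)$.
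3. For $e\in E_j$, set $\hat u_e=\hat u_e^{(3-j)}$.
4. Return $\check P_e=\Phi(\hat u_e)_{K_e}$ and $\hat R=n^{-1}\sum_e\ell(\hat u_e,K_e)$.

The other pairs determine the rule used at $e$, and that rule is applied to all $M$ observations of $e$. No dimension is selected. Step 2 is a semidefinite program (Appendix A.1).

## 4 Theoretical Results

All proofs are in Appendix B.

### 4.1 Arbitrary Mean Graphs

Let $f(P)$ be the stack $(f(P_e))_e$. Define the local minimax risk
$$R^*(P,r)=\inf_T\ \sup\{R(T,P'):\|f(P')-f(P)\|\le r\}.$$
The competing estimator $T$ may depend on $P$ and $r$ and has no computational limits. The observed matrices $(\mathbf 1\{K_e=k\})_e$ typically differ from their expectations by order $\sqrt N$ in operator norm. A radius of that order is thus the level of sampling noise.

**Lemma 4.1.** For every $P$ and every stack $u$,
$$R(\check P,P)\le\mathbb E\hat R\le\frac1n\sum_e\bar\ell(u_e,P_e)+\frac{2\lambda}n\|u\|_*+\frac12e^{-2N}.\tag{2}$$
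Moreover, for $0<\alpha<1$, with probability at least $1-\alpha$,
$$L(\check P,P)\le\hat R+\sqrt{5/(\alpha N)}.$$

**Theorem 4.2.** For all $N\ge2$, $M\ge1$ and $P\in[0,1]^E$,
$$R(\check P,P)\le R^*\big(P,\,37\sqrt{N'}\big)+e^{-2N}.$$
If $r_N=o(\sqrt N)$, no estimator satisfies $R(T,P)\le R^*(P,r_N)+o(1)$ uniformly in $P$.

Thus $\check P$, which is told nothing, matches the best guarantee available to someone who is told the neighborhood. The next subsections show what this gives in more familiar settings.

### 4.2 Full-rank Mean Graphs

Let $\psi$ be the least concave majorant on $[0,\infty)$ of $t\mapsto\max\{B(G):\operatorname{Var}G\le t\}$.

**Theorem 4.3.** Let $M\ge2$.

(a) For every $P$ and $d\ge1$,
$$R(\check P,P)\le\Big(\frac MV+\frac1{\tau_d(P)}\Big)^{-1}+C_M\sqrt{d/N},$$
where the first term is zero if $V\tau_d(P)=0$.

(b) If the rank selected for $\hat P$ is bounded, then $R(\check P,P)\le R(\hat P,P)+o(1)$ uniformly in $P$, whatever the selection method.

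(c) Fix $\tau>0$ and let $2\le d=o(N)$. Over the class $\{P:\tau_d(P)\le\tau\}$, both the minimax risk and the maximum risk of $\check P$ converge to $\psi(\tau)$.

By (a), the precisions of the sample mean and of the best low-rank approximation add, so one need not choose between them. In (c), the exact minimax constant is attained without knowledge of $d$ or $\tau$.

### 4.3 Structural Ones and Zeros

A *table of rank $d$* assigns a rule $\phi_e$ to each pair, in such a way that every slice $\phi_{\cdot k}$ agrees off the diagonal with a symmetric matrix in $[0,1]^{N\times N}$ of rank at most $d$. For example, one may divide the vertices into $d$ blocks and use any rule on each pair of blocks.

**Theorem 4.4.** Let $M\ge4$. For every $P$, every table $\phi$ of rank $d$, and every symmetric $Q\in[0,1]^{N\times N}$ of rank at most $d$,
$$R(\check P,P)\le\frac1n\sum_e\rho_{\phi_e}(P_e)+\frac{2^{8-M}}n\sum_eP_e(1-P_e)(P_e-Q_e)^2+\frac{C_Md^{3/2}}{\sqrt N}.$$

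If $P$ is structural of rank $d$, the middle term vanishes. Then $\check P$ matches the best table chosen with full knowledge of $P$. Entries that are only close to zero or one contribute little to that term.

One available table reports $0$ or $1$ when the graphs are unanimous and $Q_e$ otherwise. Its risk is zero at structural entries and $Q_e^M(1-Q_e)^2+(1-Q_e)^MQ_e^2$ elsewhere. Suppose that $1-q\le Q_e\le q$, that $d$ is fixed, and that $V$ is bounded away from zero. Then
$$\mathrm{RE}(\check P)\le Mq^{M-1}+o(1),$$
wherever the structural entries are placed.

### 4.4 Exchangeable Mean Graphs

Call $G'$ a *twin* of $G$ if $f(G')=f(G)$, or equivalently if their first $M$ moments agree. Let $\bar B(G)$ be the largest Bayes risk of a twin of $G$. For the model of Section 2.3, set
$$\beta=\iint\bar B(G_{xy})\,dx\,dy,\qquad\beta_0=\iint B(G_{xy})\,dx\,dy.$$
The quantity $\beta_0$ is the Bayes risk of an oracle that knows the model and all latent positions.

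**Theorem 4.5.** Every model of Section 2.3 has the following properties.

(a) $\limsup\mathbb E\,R(\check P,P)\le\beta$.

(b) There is a model with exactly the same distribution of observed graphs under which every estimator has Bayes risk at least $\beta$, for every $N$.

(c) $0\le\beta-\beta_0\le2^{-M}$. If each $G_{xy}$ is supported on $0$, $1$ and at most $J$ other points, and $M\ge2J+2$, then $\beta=\beta_0$.

(d) $\hat R\to\beta$ in probability. Any confidence ball $\{P:L(T,P)\le\hat r\}$ with coverage at least $1-\alpha$ at every $P$ satisfies $\liminf\Pr[\hat r\ge\beta-\varepsilon]\ge1-\alpha$ for all $\varepsilon>0$.

So $\beta$ is the smallest error that the distribution of the data can guarantee. The estimator attains this guarantee and also reports it.

### 4.5 The Number of Graphs

Call a sequence of estimators *safe* if $\sup_P\{R(T,P)-R(\bar A,P)\}\le o(1)$. The remainder is needed because $\bar A$ is admissible [22].

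Call it *efficient* if $\mathbb E\,R(T,P)\to B(G)$ whenever the $P_e$ are iid from a distribution $G$ supported on $\{0,q,1\}$ for some $q$. These are the simplest structural models, with constant $Q$.

**Theorem 4.6.** A safe and efficient estimator exists if and only if $M\ge4$, and in that case $\check P$ is one. For $M\le2$, no estimator is efficient. For $M=3$, every efficient estimator satisfies
$$\liminf_{N\to\infty}\ \max_{P\in\{\eta,1-\eta\}^E}\mathrm{RE}(T)\ge9\big(\tfrac12-\eta\big)^2\qquad(0<\eta<\tfrac12).$$

Three graphs cannot distinguish structural edges mixed with coin flips from edges that are all nearly deterministic. Treating the second case as the first can more than double the error of $\bar A$.

## 5 An Example with Structural Ones

Let each $P_e$ independently equal $1$ with probability $s$ and $1/2$ otherwise. Then $V\to(1-s)/4$. Lemma B.2 gives $\|P-\mathbb EP\|_{\rm op}=O(\sqrt N)$ with high probability, so $\tau_d(P)\to s(1-s)/4$ for $1\le d=o(N)$.

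The table shows the limiting relative efficiencies for $s=0.128$, the proportion of ones reported in [1]. Its last row follows from Theorem 4.5.

| Estimator | Limiting RE | $M=4$ | $M=5$ | $M=10$ |
|---|---|---|---|---|
| Best low-rank approximation | $sM$ | 0.51 | 0.64 | 1.28 |
| Its best linear combination with $\bar A$ | $sM/(1+sM)$ | 0.34 | 0.39 | 0.56 |
| $\check P$ | $sM/(s2^M+1-s)$ | 0.18 | 0.13 | 0.01 |

As in the human data, low-rank smoothing loses its advantage between five and ten graphs. The advantage of $\check P$ grows exponentially with $M$.

## 6 Discussion

Low-rank methods remain useful when the mean graph has full rank, provided that they are used to decide how each edge count is interpreted. Doing so gives local minimaxity at every mean graph. With four or more subjects, it also makes full use of structural entries without having to locate them.

The results have the following limits.

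- Edges are assumed independent.
- The additive remainders in Sections 4.2 and 4.3 are suited to dense graphs.
- The constant 37 is not optimized. The neighborhood in Theorem 4.2 contains every mean graph when $N\le37^2$, and we have not evaluated the method on data.
- Structure carried by eigenvalues of order $\sqrt N$ can be invisible to the neighborhood. We do not claim to dominate full-spectrum shrinkers [7] on such matrices.
- For exactly low-rank $P$, Theorem 4.3 gives only $\mathrm{RE}=O(N^{-1/2})$. Appendix A.2 gives a modification that retains the $O(N^{-1})$ rate of [1].

## A Methods

### A.1 Computing the Estimator

The inequality $h(u)\le t$ holds exactly when there are $\phi_k\in[0,1]$ and $s_k\ge\phi_k^2$ such that
$$t-p^2+\sum_k(u_k-s_k+2p\phi_k)f_k(p)\ge0\qquad\text{on }[0,1].$$
Nonnegativity of a univariate polynomial on an interval is a semidefinite constraint [23], as is a bound on a nuclear norm. Hence Step 2 and the evaluation of $\Phi$ are semidefinite programs of size polynomial in $N$ and $M$. Optimization errors enter the proof of Lemma 4.1 additively.

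### A.2 Retaining the Low-Rank Estimator

Fix $d$ and $M\ge2$. Let $T$ be the truncation of $\bar A$ to its $d$ largest eigenvalues, and put
$$\hat V=\frac{M}{n(M-1)}\sum_e\bar A_e(1-\bar A_e).$$
Report $T$ if $L(T,\bar A)\le\hat V/M+N^{-1/2}\log N$, and report $\check P$ otherwise.

With $W=\bar A-P$,
$$L(T,\bar A)=L(T,P)+L(\bar A,P)-\frac2n\sum_e(T_e-P_e)W_e.$$
Bound $|\sum_eT_eW_e|$ by $\|T\|_{\rm nuc}\|W\|_{\rm op}$ and use Lemma B.2. Apply Hoeffding's inequality to $\sum_eP_eW_e$, $L(\bar A,P)$ and $\hat V$. With probability $1-O(e^{-N})$, this gives
$$L(T,\bar A)-\hat V/M=L(T,P)+O(N^{-1/2}).$$
The modification therefore adds at most $O(N^{-1/2}\log N)$ to the risk at any $P$.

Now suppose that $P$ agrees with $XX^\top\in[0,1]^{N\times N}$ off the diagonal, where $X$ has $d$ columns. Weyl's inequality gives $\|T-XX^\top\|_{\rm op}\le2\|W\|_{\rm op}+2$. This difference has rank at most $2d$, so $L(T,P)=O(1/N)$ on the same event. For large $N$, the output is then $T$ except with exponentially small probability.

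## B Proofs for Theory Results

### B.1 Outline for Main Theorems

Splitting the pairs makes (1) applicable to the fitted rules. A Gaussian comparison shows that the penalty absorbs the difference between the two halves, which gives Lemma 4.1. Minimizing that bound is dual to maximizing a sum of Bayes risks, which gives Theorem 4.2. The other upper bounds come from suitable certificates.

We use two standard results.

- *Minimax theorem* [24]. For a continuous convex–concave function on a product of convex sets, one of them compact, the infimum and supremum may be interchanged. Distributions on $[0,1]$ carry the weak topology, in which they form a compact set and $B$ is continuous and concave.
- *Sudakov–Fernique inequality* [25, Theorem 2.2.3]. Suppose that two almost surely bounded Gaussian processes have the same mean function, and that $\operatorname{Var}(X_u-X_v)\le\operatorname{Var}(Y_u-Y_v)$ for all $u,v$. Then $\mathbb E\sup X\le\mathbb E\sup Y$.

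### B.2 Proof Details

**Lemma B.1.**

(a) $h(u)=\max_G\{B(G)-\langle u,f(G)\rangle\}$. Each $\ell(\cdot,k)$ is convex and $\sqrt2$-Lipschitz in the Euclidean norm $|\cdot|_2$.

(b) If $\phi\in\mathbb R^{M+1}$ satisfies $\rho_\phi(p)\le\langle u,f(p)\rangle+c$ on $[0,1]$, then $h(u)\le c$. In particular, $h(0)\le1/4$.

(c) $\bar B(G)=\inf_u\{\langle u,f(G)\rangle+h(u)\}$.

*Proof.* In the definition of $h$, replace the maximum over $p$ by a maximum over distributions and apply the minimax theorem. This gives the formula in (a). It exhibits $\ell(\cdot,k)$ as a maximum of affine functions whose gradients are differences of two probability vectors. Such gradients have norm at most $\sqrt2$.

For (b), clipping $\phi$ to $[0,1]$ cannot increase $\rho_\phi$. The bound on $h(0)$ uses $\phi\equiv1/2$.

For (c), insert the formula in (a) and interchange again. The infimum over $u$ of $B(G')+\langle u,f(G)-f(G')\rangle$ is $B(G')$ when $G'$ is a twin of $G$, and is $-\infty$ otherwise. ∎

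**Lemma B.2.** Suppose that within each slice of a random stack $z$, the entries are independent and satisfy $\mathbb Ee^{tz_{ek}}\le e^{\sigma^2t^2/2}$ for all real $t$. Then
$$\Pr[\|z\|>t]\le\exp\big(3N'-t^2/(16\sigma^2)\big).$$

*Proof.* For a unit vector $x$, the form $x^\top z_{\cdot k}x$ is subgaussian with variance parameter $4\sigma^2\sum_{i<j}x_i^2x_j^2\le2\sigma^2$. The sphere has a $1/4$-net of size at most $9^N$. The operator norm is at most twice the largest absolute value of the form on this net. A union bound gives $2(M+1)9^Ne^{-t^2/(16\sigma^2)}$, and $2(M+1)9^N\le e^{3N'}$. ∎

*Proof of Lemma 4.1.* Condition on the split and on the counts in $E_1$. Then $\hat u^{(1)}$ is fixed, and the counts in $E_2$ remain independent binomials. By (1), the variables
$$Y_e=(\check P_e-P_e)^2-\ell(\hat u_e,K_e),\qquad e\in E_2,$$
are conditionally independent with nonpositive means. The same holds with the halves exchanged. Hence $R(\check P,P)\le\mathbb E\hat R$.

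Let $\mathcal U=\{v:\|v\|_*\le n/(8\lambda)\}$. Since $\bar\ell\ge0$ and $h(0)\le1/4$, any $u\notin\mathcal U$ gives a larger right side in (2) than $u=0$. We may therefore assume $u\in\mathcal U$.

Put $\epsilon_e=1$ on $E_2$ and $\epsilon_e=-1$ on $E_1$, and define
$$S=\sup_{v\in\mathcal U}\Big\{\sum_e\epsilon_e\ell(v_e,K_e)-\lambda\|v\|_*\Big\}.$$
The definition of $S$, followed by the minimality of $\hat u^{(1)}$, gives
$$\begin{aligned}\sum_{e\in E_2}\ell(\hat u^{(1)}_e,K_e)&\le\sum_{e\in E_1}\ell(\hat u^{(1)}_e,K_e)+\lambda\|\hat u^{(1)}\|_*+S\\&\le\sum_{e\in E_1}\ell(u_e,K_e)+\lambda\|u\|_*+S.\end{aligned}\tag{3}$$

To bound $\mathbb ES$, condition on all the counts. Realize $\epsilon_e$ as the sign of a standard Gaussian $g_e$, so that $\epsilon_e=\mathbb E[\sqrt{\pi/2}\,g_e\mid\epsilon_e]$. Jensen's inequality yields
$$\mathbb ES\le\mathbb E\sup_{v\in\mathcal U}\Big\{\sqrt{\pi/2}\sum_eg_e\ell(v_e,K_e)-\lambda\|v\|_*\Big\}.$$
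By Lemma B.1(a), the increments of this process have variance at most $\pi|v-v'|_2^2$. Compare it with $\sqrt\pi\langle g',v\rangle-\lambda\|v\|_*$, where $g'$ is a stack of independent standard Gaussians. The Sudakov–Fernique inequality and Lemma B.2 give
$$\begin{aligned}\mathbb ES&\le\frac n{8\lambda}\,\mathbb E\big(\sqrt\pi\|g'\|-\lambda\big)_+\le\frac n{8\lambda}\int_\lambda^\infty e^{3N'-t^2/(16\pi)}\,dt\\&\le\frac{\pi n}{\lambda^2}e^{3N'-\lambda^2/(16\pi)}\le\frac n4e^{-2N}.\end{aligned}$$
The last step uses $\lambda^2=256N'$ and $16/\pi>5$.

The sum in the second line of (3) has expectation $\frac12\sum_e\bar\ell(u_e,P_e)$. Adding the corresponding inequality for the other half and dividing by $n$ proves (2).

For the confidence bound, note that every array $X$ satisfies $\|X\|_{\rm op}\le\sqrt2|X|_2$. By duality, $|v|_2\le\sqrt2\|v\|_*$ for every stack $v$. The conditional standard deviation of $Y_e$ is at most $\frac12+|\hat u_e|_2$. Hence the conditional variance of $n^{-1}\sum_{e\in E_2}Y_e$ is at most
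$$\frac1{2n}+\frac{4\|\hat u^{(1)}\|_*^2}{n^2}\le\frac1{2n}+\frac1{16\lambda^2}\le\frac5{4N}.$$
Let $\Delta$ be the sum of the two conditionally centered half-sums. Then
$$L(\check P,P)\le\hat R+\Delta,\qquad\mathbb E\Delta=0,\qquad\mathbb E\Delta^2\le5/N.\tag{4}$$
Chebyshev's inequality completes the proof. ∎

**Lemma B.3.** For every $P$ there are distributions $(G_e)_{e\in E}$ on $[0,1]$ such that
$$\big\|(f(G_e))_e-f(P)\big\|\le2\lambda,\qquad R(\check P,P)\le\frac1n\sum_eB(G_e)+\frac12e^{-2N}.$$

*Proof.* By Lemma B.1(a) and norm duality,
$$\sum_e\bar\ell(u_e,P_e)+2\lambda\|u\|_*=\max_{(G_e),\ \|z\|\le2\lambda}\ \sum_e\big\{B(G_e)+\langle u_e,f(P_e)-f(G_e)+z_e\rangle\big\}.$$
Take the infimum over $u$. The maximization is over a compact convex set, so the minimax theorem applies. After the interchange, the infimum is $-\infty$ unless $z_e=f(G_e)-f(P_e)$ for all $e$. Therefore
$$\inf_u\Big\{\sum_e\bar\ell(u_e,P_e)+2\lambda\|u\|_*\Big\}=\max\Big\{\sum_eB(G_e):\big\|(f(G_e))_e-f(P)\big\|\le2\lambda\Big\}.$$
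Now use (2). ∎

*Proof of Theorem 4.2.* Draw $P'_e\sim G_e$ independently, with $G_e$ from Lemma B.3. The posterior factors over pairs, so every estimator has Bayes risk at least $n^{-1}\sum_eB(G_e)$.

Apply Lemma B.2 to $z_e=f(P'_e)-f(G_e)$, with $\sigma^2=1/4$ and $t=5\sqrt{N'}$. Except with probability $e^{-3N}$,
$$\|f(P')-f(P)\|\le2\lambda+5\sqrt{N'}=37\sqrt{N'}.$$
We may restrict attention to estimators with entries in $[0,1]$, whose risk is at most one. It follows that
$$R^*\big(P,37\sqrt{N'}\big)\ge\frac1n\sum_eB(G_e)-e^{-3N}.$$
Together with Lemma B.3, this proves the first claim.

For the second claim, use $p=\sum_k(k/M)f_k(p)$. If $\|f(P')-f(P)\|\le r$, then $\|P'-P\|_{\rm op}\le(M+1)r/2$. The constant estimator $P$ thus shows that
$$R^*(P,r)\le\frac{(M+1)^2r^2}{4(N-1)},$$
which tends to zero when $r=o(\sqrt N)$. However, every estimator has risk at least $B(\mathrm{Unif}[0,1])=1/(6(M+2))$ at some $P$. ∎

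*Proof of Theorem 4.3.* (a) Let $T$ attain $\tau_d(P)$, and let $a\in[0,1]$. The rule $k\mapsto ak/M+(1-a)T_e$ has risk
$$a^2p(1-p)/M+(1-a)^2(T_e-p)^2=\langle u_e,f(p)\rangle+(1-a)^2T_e^2,\tag{5}$$
where
$$u_{ek}=a^2\frac{k(M-k)}{M^2(M-1)}+(1-a)^2\Big(\frac{k(k-1)}{M(M-1)}-\frac{2k}MT_e\Big).$$
Since $\|T\|_{\rm nuc}\le2N\sqrt d$,
$$\|u\|_*\le\tfrac12(M+1)(N+\|T\|_{\rm nuc})\le C_MN\sqrt d.$$
Lemma B.1(b) and (2) give
$$R(\check P,P)\le a^2V/M+(1-a)^2\tau_d(P)+C_M\sqrt{d/N}.$$
Minimize over $a$.

(b) Let $d$ bound the selected rank. Before clipping, the entries of $\hat P$ have the form $\sum_{l\le d}s_lx_{il}x_{jl}$, with $|s_l|\le2$ and $\sum_i|x_i|_2^2\le dN$.

Fix $\varepsilon>0$. At most $\varepsilon N$ vertices have $|x_i|_2^2>d/\varepsilon$; put them in one block. Group the others by a fixed, sufficiently fine partition of the ball of radius $\sqrt{d/\varepsilon}$. This gives a symmetric block matrix, with entries in $[0,1]$ and $d'=d'(d,\varepsilon)$ blocks, that is within $\varepsilon$ of $\hat P$ on all but a fraction $2\varepsilon$ of the pairs.

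Hence $\tau_{d'}(P)\le L(\hat P,P)+4\varepsilon$ for every sample. Apply (a) with $d'$, let $N\to\infty$, and then let $\varepsilon\to0$.

(c) Suppose that $\tau_d(P)\le\tau$, and take $(G_e)$ from Lemma B.3. Integrating (5) with $a=0$ gives
$$\frac1n\sum_e\operatorname{Var}G_e\le\frac1n\sum_e\int(T_e-p)^2\,dG_e\le L(T,P)+\frac{2\lambda}n\|u\|_*\le\tau+C_M\sqrt{d/N}.$$
The function $\psi$ is concave, nondecreasing, and continuous on $(0,\infty)$. Lemma B.3 and Jensen's inequality give $R(\check P,P)\le\psi(\tau)+o(1)$, uniformly over the class.

Conversely, fix $\tau'\in(0,\tau)$ and $\varepsilon>0$. There are $G_1$, $G_2$ and $\theta\in[0,1]$ with
$$\theta\operatorname{Var}G_1+(1-\theta)\operatorname{Var}G_2\le\tau',\qquad\theta B(G_1)+(1-\theta)B(G_2)\ge\psi(\tau')-\varepsilon.$$
Draw the $P_e$ independently, from $G_1$ within the first $\lfloor\sqrt\theta N\rfloor$ vertices and from $G_2$ elsewhere. Their means extend to a matrix of rank at most two. By the law of large numbers, $\tau_d(P)\le\tau$ with probability tending to one. The minimax risk is therefore at least $\psi(\tau')-\varepsilon-o(1)$. Let $\varepsilon\to0$ and $\tau'\uparrow\tau$. ∎

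The next two proofs use two facts about polynomials. First, for $M\ge2$, the coefficient of $p^{M+1}$ in $\rho_\phi$ is
$$c(\phi)=-2\sum_k(-1)^{M-k}\binom Mk\big(\phi_k-\tfrac12\big),\qquad\text{so}\quad|c(\phi)|\le2^M.$$
Second, the monic Chebyshev polynomial $t_j$ of degree $j\ge1$ on $[0,1]$ satisfies $|t_j|\le2\cdot4^{-j}$ there.

*Proof of Theorem 4.4.* Put $w_e(p)=p(1-p)(p-Q_e)^2$ and
$$v_e(p)=\rho_{\phi_e}(p)+w_e(p)\big(c(\phi_e)\,t_{M-3}(p)+2^{7-M}\big).$$
The leading coefficient of $w_e$ is $-1$, so the terms of degree $M+1$ cancel. Since $M\ge4$, the polynomial $v_e$ has degree at most $M$. Hence $v_e=\langle u_e,f\rangle$ for a unique $u_e$.

Since $|c(\phi_e)t_{M-3}|\le2^{7-M}$ on $[0,1]$,
$$\rho_{\phi_e}\le v_e\le\rho_{\phi_e}+2^{8-M}w_e.$$
Lemma B.1(b) gives $h(u_e)\le0$, and thus $\bar\ell(u_e,P_e)\le v_e(P_e)$.

Each $u_{ek}$ is a linear combination of the monomials $\phi_{ej}^2$, $\phi_{ej}Q_e^i$ and $Q_e^i$, with $0\le i\le2$ and $0\le j\le M$. The coefficients depend only on $M$ and $k$. Each monomial extends to a matrix with entries in $[0,1]$ and rank at most $d^3$, because rank is submultiplicative under entrywise products. Its nuclear norm is therefore at most $d^{3/2}N$. So $\|u\|_*\le C_Md^{3/2}N$, and (2) proves the theorem. ∎

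*Proof of Theorem 4.5.* (a) Fix $\varepsilon>0$ and enumerate the rational vectors in $\mathbb R^{M+1}$. By Lemma B.1(c), we may let $u(x,y)$ be the first one for which
$$\langle u,f(G_{xy})\rangle+h(u)\le\bar B(G_{xy})+\varepsilon.$$
This function is symmetric and measurable. Replace it by zero where its index in the enumeration is large. Then approximate the resulting bounded function in $L^1$ by a symmetric step function on a finite grid. Since $h(0)\le1/4$ and $\ell$ is Lipschitz, we obtain a step function with
$$\iint\big\{\langle u(x,y),f(G_{xy})\rangle+h(u(x,y))\big\}\,dx\,dy\le\beta+2\varepsilon.$$
The stack $u_{ij}=u(\xi_i,\xi_j)$ has bounded entries and a bounded number of blocks, so $\|u\|_*=O(N)$. Apply (2) conditionally on $(\xi,P)$ and average. This gives $\limsup\mathbb E\hat R\le\beta$, and hence (a).

(b) The twins of $G$ form a nonempty compact set, and the twin relation is closed. By the measurable maximum theorem, we can choose a twin $G^*$ with $B(G^*)=\bar B(G)$ measurably in $G$.

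Given $\xi$, the pairs are independent, and the $M$ observations of a pair are exchangeable. The law of the data thus depends only on $f(G_{xy})$, and is unchanged when $G_{xy}$ is replaced by $G^*_{xy}$. Under the new model, the Bayes risk is $\beta$ even if $\xi$ is revealed.

(c) The bound is trivial for $M=1$, since $\beta\le1/4$. For $M\ge2$, let $\phi$ be a Bayes rule for $G$. The first $M$ moments of $G$ and $G^*$ agree, so
$$B(G^*)-B(G)\le\int\rho_\phi\,d(G^*-G)=c(\phi)\int t_{M+1}\,d(G^*-G)\le2^M\cdot4^{-M}.$$

Now suppose that $G$ is supported on $\{0,1,q_1,\dots,q_J\}$. The polynomial $p(1-p)\prod_j(p-q_j)^2$ is nonnegative on $[0,1]$, has degree at most $M$, and integrates to zero under $G$. Every twin is therefore supported on the same set. Lagrange interpolation shows that the weights also agree, so $G$ is its only twin.

(d) We may work under the model in (b), since the data have the same law. Given $\xi$ and the data, the $P_e$ are independent. The average of their conditional variances has mean $\beta$. Its variance is $O(1/N)$, because the terms for disjoint pairs are independent. Hoeffding's inequality, applied conditionally after clipping $T$, now shows that every estimator satisfies
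$$\Pr[L(T,P)\ge\beta-\varepsilon]\to1.\tag{6}$$
Intersecting this event with the coverage event proves the claim about $\hat r$.

Finally, by (4) and (6), the variable $\hat R+\Delta$ is nonnegative and is at least $\beta-\varepsilon$ with probability tending to one. Its mean is at most $\beta+o(1)$ by the proof of (a). It therefore converges to $\beta$ in probability, and so does $\hat R$. ∎

*Proof of Theorem 4.6.* For $M\ge4$, the estimator $\check P$ is safe by Theorem 4.3(a). It is efficient by Theorem 4.5(a) and (c), with $J=1$.

For the converse, let the $P_e$ be iid from $G$, and let $\phi^G$ be the posterior mean rule. Every estimator satisfies
$$\mathbb E\,R(T,P)=B(G)+\frac1n\sum_e\mathbb E\big(T_e-\phi^G_{K_e}\big)^2.\tag{7}$$
If $T$ is efficient and $G$ is supported on $\{0,q,1\}$, the last term tends to zero. That term depends only on the law of the data, so it also tends to zero under every twin of $G$.

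For $M=1$, the distributions $\delta_{1/2}$ and $\frac12(\delta_0+\delta_1)$ are twins with different posterior means. For $M=2$, the distributions $\frac14\delta_0+\frac34\delta_{2/3}$ and $\frac14\delta_1+\frac34\delta_{1/3}$ are twins. Their posterior means at count one are $2/3$ and $1/3$, and this count has probability $1/3$. In each case the last term of (7) cannot vanish for both priors, so no estimator is efficient.

For $M=3$, put $w=4\eta(1-\eta)$ and take
$$G=w\,\delta_{1/2}+\tfrac{1-w}2(\delta_0+\delta_1),\qquad G'=\tfrac12(\delta_\eta+\delta_{1-\eta}).$$
Both are symmetric about $1/2$, and both give $p(1-p)$ the mean $\eta(1-\eta)$. Their first three moments therefore agree.

Since $\phi^G_1=\phi^G_2=1/2$, the Bayes risk of an efficient estimator under $G'$ converges to
$$\int\rho_{\phi^G}\,dG'\ge3\eta(1-\eta)\big(\tfrac12-\eta\big)^2.$$
At every $P\in\{\eta,1-\eta\}^E$, the sample mean has risk $\eta(1-\eta)/3$. Dividing gives the stated bound. It exceeds one when $\eta<1/6$, so an efficient estimator cannot be safe. ∎
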